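\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\fmc}{\textsc{Fmc}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\title{Total value versus group fairness: the optimal trade-off for every CSP on light instances, assuming Unique Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

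\begin{document}
\maketitle

\begin{abstract}
An optimization problem with group fairness has two objectives: the total value of a solution and the value received by each group. We determine the best trade-off between them that polynomial time allows, for every constraint satisfaction problem (CSP) with a fixed finite set of payoff functions and an unrestricted number $\chi$ of groups. The result concerns \emph{light} instances, in which no variable occurs in more than an $\eta/\ln(2\chi)$ fraction of any group, for a small constant $\eta$. It holds up to an arbitrarily small additive error, and its hardness half assumes the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The optimal algorithm rounds the basic semidefinite program, but only within a range of probabilities that is fair for \emph{every} outcome of the shared randomness. For Max-Cut the trade-off has a closed form. We also treat the fair maximum coverage problem of Asudeh, Berger-Wolf, DasGupta and Sidiropoulos, in which exactly $k$ sets must be selected. Under the same assumptions, on unweighted instances of frequency two with sufficiently small sets, guaranteeing each color $3/4-\delta$ of its share permits a total of $3/4+(1\pm o(1))\delta^2$ of the optimum, and no more, as $\delta\to0$.
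\end{abstract}

\section{Introduction}

Asudeh, Berger-Wolf, DasGupta and Sidiropoulos~\cite{ABDS} posed fair maximum coverage (\fmc) as a conflict between two objectives. One wants to cover as much weight as possible while treating every color of element equally. Their general algorithms round linear programs ($\mathsf{LP}$), and they asked whether semidefinite programs ($\mathsf{SDP}$) could do better. Behind this lies a broader question: \emph{how much of the main objective must an efficient algorithm give up in order to be fair to every color?}

A cut problem illustrates the question. Take a graph with colored edges in which some cut contains nearly all edges of every color, and in which each color is spread over many nodes. Hyperplane rounding~\cite{GW} cuts nearly all the edges, but it may miss some color entirely. A random cut contains about half of every color, but only half of the total. One can interpolate by flipping each node of the hyperplane cut independently with a suitable probability. For any $\gamma\le1/2$, this gives about a $\gamma$ fraction to every color and about $1-\gamma$ in total.

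This interpolation is crude. It does not even look at the colors, and it protects each edge against the worst possible hyperplane. Nevertheless, assuming the Unique Games Conjecture (UGC), no efficient algorithm has a better approximation ratio for any $\gamma$.

We prove that the same principle governs every CSP on light instances. Fairness confines the probability with which each variable is rounded to a range determined by its $\mathsf{LP}$ marginal. The $\mathsf{SDP}$ can be used freely inside this range, and no efficient algorithm does better.

\section{Fair constraint satisfaction: notations, definitions and related concepts}

Fix a finite alphabet $D$ and a finite set $\Gamma$ of \emph{payoff functions} $P:D^r\to[0,1]\cap\mathbb Q$. The arity may depend on $P$; in error bounds $r$ is the largest arity.

\begin{center}
\begin{tabular}{r p{0.72\textwidth}}
\toprule
\textbf{Problem name:} & \textsc{Fair-csp}$(\Gamma)$\\
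\textbf{Input:} & A list of constraints $e$, each applying some $P_e\in\Gamma$ to distinct variables (the list may have repetitions). Each constraint has one of $\chi$ colors and a weight $w_e\ge0$, with $\sum_e w_e=1$. Each color $c$ has a closed interval $I_c$.\\
\textbf{Valid solution:} & An assignment $x$ with $\val_c(x)\in I_c$ for all $c$, where $\val_c(x)$ is the average payoff of the constraints of color $c$.\\
\textbf{Objective:} & Maximize $\wt(x)=\sum_e w_eP_e(x)$. The optimum is $\opt$.\\
\bottomrule
\end{tabular}
\end{center}

As in~\cite{ABDS}, algorithms are promised that a valid solution exists. We use the following notions.

\begin{enumerate}[label=$\triangleright$,leftmargin=*]
\item The \emph{load} $\lambda$ is the largest fraction of the constraints of one color that contain one variable. An instance is \emph{$\eta$-light} if $\lambda\ln(2\chi)\le\eta$.
\item A \emph{window} is a closed convex rational polygon $\cK\subseteq\R^2$, possibly unbounded. An assignment $x$ is \emph{$\cK$-fair} if for each color $c$ there is $t\in I_c$ with $(t,\val_c(x))\in\cK$. For example, $\{(t,t'):t'\ge\gamma t\}$ gives each color a $\gamma$ fraction of its share, $\{\gamma t\le t'\le\gamma't\}$ also forbids overshooting, and $\R^2$ imposes nothing. We write $\cK^\eps=\cK+[-\eps,\eps]^2$; error parameters are always rational.
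\item $\Delta\subset\R^D$ is the set of distributions on $D$, and $\|\cdot\|$ is total variation distance. For $q_1,\dots,q_r\in\Delta$, $\widetilde P(q_1,\dots,q_r)$ is the expected payoff when the arguments are drawn independently from the $q_j$. This function is multilinear.
\item A \emph{configuration} is a pair $(P,\tau)$, where $\tau$ is a distribution on $D^r$ with marginals $\tau_1,\dots,\tau_r$. Put $\lp(P,\tau)=\E_\tau P$. A \emph{mixture} $\theta$ is a finitely supported distribution on configurations. Functions of configurations are extended to mixtures by averaging.
\item Let $M\subset\Delta$ be finite. An \emph{$\eps$-net over $M$} is a finite set $\cT$ of configurations with marginals in $M$ such that every configuration with marginals in $M$ is within $\eps$ of a member of $\cT$ with the same $P$ and the same marginals. Nets exist by compactness.
\end{enumerate}

If $\|\mu-\mu'\|\le\eps$, some channel (stochastic matrix) turns $\mu$ into $\mu'$ and changes the letter with probability at most $\eps$. Applying such channels independently, we can move all marginals of $\tau$ by at most $\eps$ while moving $\tau$ by at most $r\eps$.

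\subsection{Safe rounding schemes}

Given $\tau$ and $X=(X^1,\dots,X^r)\sim\tau$, encode each letter by its indicator vector in $\R^D$. Consider the Gaussian vector with the same mean and covariance as this encoding of $X$. From $R$ independent copies of it we obtain matrices $G^1,\dots,G^r\in\R^{D\times R}$.

A \emph{scheme} $\psi$ consists of an integer $R$ and a Borel map $\psi_\mu:\R^{D\times R}\to\Delta$ for each $\mu\in\Delta$. Its value on a configuration is
\[
\out(P,\tau;\psi)=\E\,\widetilde P\big(\psi_{\tau_1}(G^1),\dots,\psi_{\tau_r}(G^r)\big).
\]
The scheme is \emph{$\cK$-safe} if, for every configuration and \emph{all} matrices $z_1,\dots,z_r$,
\begin{equation}\label{safe}
\Big(\lp(P,\tau),\ \widetilde P\big(\psi_{\tau_1}(z_1),\dots,\psi_{\tau_r}(z_r)\big)\Big)\in\cK .
\end{equation}
Thus safety depends only on the ranges of the maps $\psi_\mu$. For $\omega$ at most the largest payoff in $\Gamma$, define
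\begin{equation}\label{curve}
s_\cK(\omega)=\inf_{\theta:\ \lp(\theta)\ge\omega}\ \ \sup_{\psi\ \cK\text{-safe}}\ \out(\theta;\psi),
\end{equation}
with $\sup\emptyset=-\infty$. This function is non-decreasing in $\omega$.

\subsection{Two special cases}

\head{Fair Max-Cut.} Here $D=\{-1,1\}$ and the only payoff is the indicator of $x_u\ne x_v$.

\head{Unweighted \fmc~\cite{ABDS}.} We are given sets of size at most $a$ over colored elements, each element lying in at most $f$ sets, and integers $k$ and $T$. We are promised that some $k$ sets cover exactly $T$ elements of every color. A \emph{$(\gamma,\alpha)$-algorithm} runs in randomized polynomial time and, with probability at least $2/3$, selects exactly $k$ sets that cover at least $\gamma T$ elements of each color and at least $\alpha\chi T$ elements in total. If $T$ is largest possible, $\alpha$ is the usual approximation ratio.

Sets are the variables and elements are the constraints, so $\lambda\le a/T$. Lightness therefore corresponds to the regime $T=\Omega(a\log\chi)$ studied in~\cite{ABDS}. The budget $k$ is not part of \textsc{Fair-csp}, and we treat it separately.

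\section{Review of prior related works}

\head{One objective.} Raghavendra~\cite{Rag} showed that under the UGC~\cite{Khot} the basic $\mathsf{SDP}$ is optimal for every CSP; see also~\cite{RS}, and~\cite{KKMO,OW} for Max-Cut. This is the case $\cK=\R^2$ of our theorems, and our treatment of the weight follows these works. A proof of the UGC was announced in 2026~\cite{OAI}. We keep it as a hypothesis.

\head{Few colors.} Bhangale, Kopparty and Sachdeva~\cite{BKS} gave $\mathsf{LP}$-based simultaneous approximations for every CSP with up to about $\log^{1/4}n$ objectives on $n$ variables. For a constant number of objectives, Max-Cut has a simultaneous $0.8780$-approximation~\cite{BKKST}, and under the UGC the Goemans--Williamson ratio cannot be reached~\cite{BK}. It is also shown in~\cite{BKS}, under the Exponential Time Hypothesis, that for non-trivial Boolean CSPs with $\omega(\log n)$ objectives one cannot even make all objectives positive. Some restriction such as lightness is therefore needed.

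\head{Coverage.} Without colors, $\mathsf{LP}$ rounding has ratio $\varrho(f)=1-(1-1/f)^f$~\cite{AS}. For $f=2$, an $\mathsf{SDP}$ improves this from $3/4$ to $0.92$~\cite{Man}, and about $0.929$ is the limit under the UGC~\cite{AuS}. The randomized algorithms of~\cite{ABDS} reach $\varrho(f)$ in expectation while keeping the colors within a factor $O(f)$ or $O(f^2)$ of each other, when $T$ is large enough.

We know of no earlier tight trade-off between a total objective and guarantees for unboundedly many colors in these problems.

\section{Summary of our contribution}

\subsection{Algorithmic and hardness results}

Table~\ref{tab} summarizes the results. The main one is its first row: the curve~\eqref{curve} is the approximation threshold of \textsc{Fair-csp}$(\Gamma)$ for every $\Gamma$ and every window.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
problem & guarantee for each color & best total & reference\\
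\midrule
\textsc{Fair-csp}$(\Gamma)$ & any window $\cK$ & $s_\cK(\opt)$ & Theorems~\ref{alg}, \ref{hard}\\
Fair Max-Cut & ratio $\gamma\le1/2$ & ratio $\alpha(\gamma)$ of \eqref{cut} & Theorem~\ref{maxcut}\\
\fmc, $f=2$ & ratio $3/4-\delta$ & ratio $3/4+(1\pm o(1))\delta^2$ & Theorem~\ref{cover}\\
\fmc, fixed $f$ & ratio $\varrho(f)-\delta$ & ratio at most $\varrho(f)+O(\delta^2)$ & Theorem~\ref{cover}\\
\bottomrule
\end{tabular}
\caption{\label{tab}All entries are for light instances and hold up to arbitrarily small errors in each parameter. The limits assume the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The \fmc{} rows are for unweighted instances.}
\end{table}

\subsection{Remarks on proof techniques}

\head{Tests aimed at the assignment.} The hard direction is to show that every fair assignment behaves like a \emph{safe} scheme. If a value occupies a constant fraction of a long-code table, Marton's coupling~\cite{Mar} steers a random query into that fraction, and disturbs only a bounded number of coordinates noticeably. We create a color for every possible way of steering. An unsafe combination of values then ruins some color. Including all the tests that intended solutions pass is familiar from promise problems~\cite{AGH}.

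\head{Disjoint exceptional coordinates.} A steered query may be unfair to the intended solution on its disturbed coordinates. We therefore average over neighbors whose disturbed coordinates are disjoint. Such neighbors exist in the NO case, by an argument in the style of Feige~\cite{Feige}.

\head{Colors of logarithmic length.} Unique Games has imperfect completeness, whereas a valid solution must serve \emph{every} color. Each color is therefore spread over a constant fraction of a random block of logarithmically many vertices. This is long enough to dilute the unsatisfied vertices and short enough to enumerate all tests.

\subsection{Organization of the paper}

Section~\ref{s-alg} gives the algorithm and Section~\ref{s-hard} the matching hardness result. Section~\ref{s-special} treats the two special cases.

\section{An $\mathsf{SDP}$-relaxation based algorithm for \textsc{Fair-csp}}\label{s-alg}

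\begin{theorem}\label{alg}
Fix $\Gamma$, $\eps>0$ and a window $\cK$ for which a safe scheme exists. There are $\eta>0$ and a randomized polynomial-time algorithm with the following property. On every $\eta$-light instance that has a valid solution, it finds with probability at least $2/3$ a $\cK^\eps$-fair assignment of weight at least $s_\cK(\opt-\eps)-\eps$.
\end{theorem}

\subsection{Smoothing a scheme}

The number $R$ in~\eqref{curve} is unbounded, so we first need a continuity estimate that does not depend on it. Let $0<\xi<1$ and $\sigma=\sqrt{1-(1-\xi)^2}$. Let $\tau^\xi$ be obtained from $\tau$ by resampling each coordinate from its marginal independently with probability $\xi$. Define
\[
\psi^\xi_\mu(z)=\E\,\psi_\mu\big(\mu+(1-\xi)(z-\mu)+\sigma Z\big).
\]
Here $\mu$ is added to each column, and the columns of $Z$ are independent centered Gaussians with covariance $C_\mu=\mathrm{diag}(\mu)-\mu\mu^{\mathsf T}$.

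\begin{lemma}\label{smooth}
(a) $\out(P,\tau;\psi^\xi)=\out(P,\tau^\xi;\psi)$.

(b) For finite $M$ there is $C=C(\Gamma,M,\xi)\ge1$ such that, for every scheme $\psi$ and all $\tau,\tau'$ with the same marginals, all in $M$,
\[
|\out(P,\tau;\psi^\xi)-\out(P,\tau';\psi^\xi)|\le C\|\tau-\tau'\| .
\]
\end{lemma}

\begin{proof}
Both kinds of noise preserve the marginal laws and multiply cross-covariances by $(1-\xi)^2$. With multilinearity this gives (a).

For (b), write each column of $G^j$ as $\tau_j+C_{\tau_j}^{1/2}Y^j$, where $Y^j$ is a standard Gaussian on the range of $C_{\tau_j}$. In these coordinates every component of $\psi^\xi_{\tau_j}$ has the form $y\mapsto\E\,g((1-\xi)y+\sigma Y')$, with $0\le g\le1$ and $Y'$ standard. Its derivative in a unit direction $v$ is $\frac{1-\xi}{\sigma}\E[g\cdot\langle v,Y'\rangle]$. Hence its gradient has Euclidean norm at most $1/\sigma$ in any dimension.

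The covariances $\Sigma,\Sigma'$ of the standardized Gaussians under $\tau,\tau'$ have equal diagonal blocks. Their $(j,l)$ blocks differ by $B_{jl}\otimes I_R$, which has operator norm $O_M(\|\tau-\tau'\|)$. Let $F$ be the integrand in the definition of $\out$. Along the segment from $\Sigma$ to $\Sigma'$, Gaussian integration by parts gives
\[
\tfrac{d}{dt}\E F=\tfrac12\sum_{p,p'}(\Sigma'-\Sigma)_{pp'}\,\E\,\partial_p\partial_{p'}F .
\]
Now $F$ is a combination of at most $|D|^r$ products of $r$ components, with coefficients in $[0,1]$. For one product, the block $(j,l)$ with $j\ne l$ contributes $B_{jl}\otimes I_R$ applied to two gradients, times factors in $[0,1]$. The derivative is therefore $O_{\Gamma,M}(\|\tau-\tau'\|/\sigma^2)$.
\end{proof}

\subsection{Details of the algorithm}

Put $\eps_1=\xi=\eps/(2r+6)$, where we may assume $\eps<1$. Fix a finite rational $\eps_1$-dense set $M\subset\Delta$, an $(\eps_1/C)$-net $\cT$ over $M$, and a finite $\eps_1$-dense set $\Theta$ of mixtures on $\cT$. For $\theta\in\Theta$, let $\theta^\xi$ be the mixture obtained by replacing each $\tau$ with $\tau^\xi$. Fix a safe scheme whose value on $\theta^\xi$ is at least $s_\cK(\lp(\theta^\xi))-\eps_1$. These finitely many schemes are built into the algorithm.

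\begin{enumerate}[label=\textbf{(\arabic*)},leftmargin=*]
\item Solve the following relaxation. It has a distribution $\mu_v$ for each variable, and a distribution $\tau_e$ for each constraint whose marginals are the corresponding $\mu_v$. It has a positive semidefinite matrix $\Sigma$, indexed by variable--letter pairs, that agrees on each constraint $e$ with the covariance matrix of $\tau_e$. The average of $\lp(P_e,\tau_e)$ over color $c$ must lie in $I_c$. Maximize $\sum_ew_e\lp(P_e,\tau_e)$. The optimum is at least $\opt$.
\item Move each $\mu_v$ to a nearest point of $M$ by a channel, and apply these channels independently in each $\tau_e$. This changes each $\lp(P_e,\tau_e)$ by at most $r\eps_1$. The new covariances are those of $K^{\mathsf T}\Sigma K+\Sigma_0$, where $K$ is the block-diagonal matrix of channels and $\Sigma_0\succeq0$ is the block-diagonal covariance of their noise. So they still come from a positive semidefinite matrix. Keep the names $\mu_v,\tau_e,\Sigma$.
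\item Let $\hat\theta$ give probability $w_e$ to $(P_e,\tau_e)$. Round its configurations to $\cT$, and then round the mixture to some $\theta\in\Theta$. Let $\psi$ be the scheme stored for $\theta$.
\item Draw $R$ independent Gaussian vectors with mean $(\mu_v)_v$ and covariance $\Sigma$. They give a matrix $G_v$ for each variable. With fresh noise $Z_v$, put
\[
p_v=\psi_{\mu_v}\big(\mu_v+(1-\xi)(G_v-\mu_v)+\sigma Z_v\big).
\]
Draw the letters $x_v\sim p_v$ independently. Discard the trial if some $\val_c(x)$ differs by more than $\eps_1$ from its expectation given $p$.
\item Repeat step (4) $O(1/\eps_1)$ times and return the heaviest assignment kept.
\end{enumerate}

As usual, we describe the $\mathsf{SDP}$ solution and the Gaussians as exact. Each of the finitely many maps $\psi_\mu$ can be approximated in mean, under its Gaussian law, by a finite rational table with values arbitrarily close to its range. The resulting errors can be made negligible compared with $\eps_1$.

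\subsection{Proof of Theorem~\ref{alg}}

\head{Fairness.} Fix any outcome $p$. Averaging~\eqref{safe} over the constraints of color $c$ gives $(t,\E[\val_c(x)\mid p])\in\cK$, where $t$ is within $r\eps_1$ of $I_c$. So every assignment that is kept is $\cK^\eps$-fair.

Let $\lambda_{cv}$ be the fraction of color $c$ that contains $v$. Then $\sum_v\lambda_{cv}^2\le r\lambda$. By McDiarmid's inequality, a trial is discarded with probability at most
\[
2\chi\exp\big(-2\eps_1^2/(r\lambda)\big)\le(2\chi)^{1-2\eps_1^2/(r\eta)},
\]
which is at most $\eps_1$ for small $\eta$.

\head{Weight.} We have $\lp(\theta^\xi)\ge\opt-(2r+2)\eps_1\ge\opt-\eps$. By Lemma~\ref{smooth},
\[
\E\,\wt(x)=\out(\hat\theta;\psi^\xi)\ge\out(\theta;\psi^\xi)-2\eps_1=\out(\theta^\xi;\psi)-2\eps_1\ge s_\cK(\opt-\eps)-3\eps_1 .
\]
Weights lie in $[0,1]$. Hence with probability at least $\eps_1$ a trial is kept and has weight at least $s_\cK(\opt-\eps)-5\eps_1$. \qed

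\section{Computational hardness of beating safe schemes}\label{s-hard}

\begin{theorem}\label{hard}
Assume the UGC. Fix $\Gamma$, a window $\cK$, numbers $\eps,\eta>0$, and $\omega$ at most the largest payoff. There is a randomized polynomial-time reduction from 3SAT to $\eta$-light instances of \textsc{Fair-csp}$(\Gamma)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If the formula is satisfiable, then with probability at least $2/3$ there is a valid solution of weight at least $\omega-\eps$.
\item Otherwise, every $\cK$-fair assignment has weight at most $s_{\cK^\eps}(\omega)+\eps$.
\end{enumerate}
\end{theorem}

Theorems~\ref{alg} and~\ref{hard} match in the following sense.

\begin{corollary}
Assume the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Suppose that a randomized polynomial-time algorithm finds a $\cK$-fair assignment of weight at least $s$ on all $\eta$-light instances with $\opt\ge\omega-\eps$, for some $\eta>0$. Then the algorithm of Theorem~\ref{alg}, used with the window $\cK^\eps$, finds a $\cK^{2\eps}$-fair assignment of weight at least $s-2\eps$ on all sufficiently light instances with $\opt\ge\omega+\eps$.
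\end{corollary}

Indeed, Theorem~\ref{hard} forces $s\le s_{\cK^\eps}(\omega)+\eps$. We derive the theorem from a statement that does not mention windows, and that also serves for \fmc.

\begin{proposition}\label{red}
Assume the UGC. Let $M\subset\Delta$ be finite. Let $\cT$ be a finite non-empty set of configurations and $\theta$ a mixture, all with marginals in $M$. Let $\eps>0$. Given a formula and a large enough integer $N$, one can construct colored constraints, in randomized time polynomial in $N$ and the formula size, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The number of colors is at most a polynomial in the formula size, independent of $N$. There are at least $N$ variables, every color has the same number $n_0\ge N$ of constraints, and the load is at most $(r+1)/N$. The weight is uniform on color $0$, and we put $t_0=\lp(\theta)$. Every other color $c$ is tagged with some $(P,\tau)\in\cT$, and we put $t_c=\lp(P,\tau)$.
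\item If the formula is satisfiable, then with probability at least $2/3$ some $x$ has $|\val_c(x)-t_c|\le\eps$ for all $c$.
\item Otherwise, for every $x$ there is a random family of finite non-empty sets $Q_\mu\subset\Delta$ and continuous maps $\psi_\mu:\R^{D\times R}\to\conv\,Q_\mu$, for $\mu\in M$, such that:
\begin{enumerate}[label=(\roman*)]
\item in every outcome, for all $(P,\tau)\in\cT$ and $q_j\in Q_{\tau_j}$, some color $c$ tagged $(P,\tau)$ has $|\val_c(x)-\widetilde P(q_1,\dots,q_r)|\le\eps$;
\item $\wt(x)\le\E\,\out(\theta;\psi)+\eps$.
\end{enumerate}
\item If $M=\{\mu\}$ with $\mu$ rational, then the letter frequencies of $x$ equal $\mu$ in (b), and are within $\eps$ of $\E\,\psi_\mu(G)$ in (c). Here $G$ is the Gaussian matrix of $\mu$, and the expectation is over both $\psi$ and $G$.
\end{enumerate}
\end{proposition}

\subsection{Three tools}

Khot and Regev~\cite{KR} showed that the UGC is equivalent to the following statement.

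\begin{fact}\label{ug}
For every $\zeta>0$ there are $R,d$ and a polynomial-time reduction from 3SAT to bipartite multigraphs on $H\cup U$ without isolated vertices, as follows. Every \emph{hub} $h\in H$ has degree $d$. Each edge $e=(h,u_e)$ carries a permutation $\pi_e$ of $[R]$, and a labeling satisfies $e$ if $\pi_e$ maps the label of $h$ to that of $u_e$. For satisfiable formulas, some labeling satisfies all edges at a $1-\zeta$ fraction of the hubs. For unsatisfiable formulas, no labeling satisfies more than a $\zeta$ fraction of the edges.
\end{fact}

For a function $g$ on $(D^R,\mu^R)$, let $T_\xi g$ be its average when each coordinate is resampled with probability $\xi$. The \emph{influence} of coordinate $i$ on a real function is its expected variance in that coordinate. Influences are convex in the function. If $0\le g\le1$, the influences on $T_\xi g$ sum to at most $1/\xi$. We extend a function $F$ on $\mathrm{supp}(\mu)^R$ to matrices by $F(z)=\sum_bF(b)\prod_{i}z_{b_i,i}$.

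\begin{fact}[Invariance principle~\cite{MOO,Mos,IM}]\label{inv}
For all $\tau$, $\xi>0$, $\eps>0$ and $A$ there is $\kappa>0$ such that the following holds for every $R$. Let $F_j=T_\xi g_j$, where $g_j:\mathrm{supp}(\tau_j)^R\to\Delta$, and suppose that all influences on all components of the $F_j$ are at most $\kappa$. Then, for $X\sim\tau^R$ and every $A$-Lipschitz function $\Psi$,
\[
\big|\E\,\Psi(F_1(X^1),\dots,F_r(X^r))-\E\,\Psi(F_1(G^1),\dots,F_r(G^r))\big|\le\eps .
\]
\end{fact}

\begin{lemma}[Marton's coupling~\cite{Mar}]\label{marton}
If $\mu^R(S)\ge\delta$, there is a coupling of $X\sim\mu^R$ with a random $Y\in S$ such that $\sum_i\Pr[X_i\ne Y_i]^2\le\frac12\ln(1/\delta)$.
\end{lemma}

\begin{proof}
Let $\nu$ be $\mu^R$ conditioned on $S$. Generate the coordinates in order, coupling $X_i\sim\mu$ optimally with $Y_i\sim\nu(\cdot\mid Y_{<i})$ given the past. Then $X\sim\mu^R$ and $Y\sim\nu$. By Jensen's and Pinsker's inequalities,
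\[
\Pr[X_i\ne Y_i]^2\le\E\|\nu(\cdot\mid Y_{<i})-\mu\|^2\le\tfrac12\E\,\mathrm{KL}\big(\nu(\cdot\mid Y_{<i})\,\big\|\,\mu\big).
\]
By the chain rule, the right-hand sides sum to $\frac12\mathrm{KL}(\nu\|\mu^R)=\frac12\ln(1/\mu^R(S))$.
\end{proof}

\subsection{The construction}

Below, $O(\cdot)$ hides constants depending only on $D$ and $\Gamma$. Choose $\eps_1$ small enough that all $O(\eps_1)$ errors total less than $\eps$. Let $\cN$ be a finite $\eps_1$-dense subset of $\Delta$, and put
\[
\xi=\eps_1,\qquad\delta=\frac{\eps_1}{|\cN|},\qquad\ell=\frac{\ln(1/\delta)}{2\eps_1^2},\qquad m=\Big\lceil\frac1{\eps_1}\Big\rceil,\qquad\beta=\frac{\eps_1}{|\cT|\,|\cN|^r}.
\]
Take $\kappa$ from Fact~\ref{inv}, with error $\eps_1$ and a large $A=O(1)$, for all $\tau$ in $\theta$ and all $\mu\in M$. Then take $\zeta\le\eps_1\beta/2$ small enough for Lemma~\ref{regular} below, and apply Fact~\ref{ug}. The constants chosen before $\zeta$ do not depend on $R$ or $d$.

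For each $\mu\in M$ and $S\subseteq\mathrm{supp}(\mu)^R$ with $\mu^R(S)\ge\delta$, fix the coupling of Lemma~\ref{marton}. Let $J(\mu,S)=\{i:\Pr[X_i\ne Y_i]>\eps_1\}$. This set has at most $\ell$ members.

\head{Variables.} For $u\in U$, $\mu\in M$ and $z\in\mathrm{supp}(\mu)^R$, create a \emph{cloud} $(u,\mu,z)$ of $N$ variables. In case (d), give it instead $N\deg(u)\,b^R\mu^R(z)$ variables, where $b$ is a common denominator of $\mu$. For an edge $e$, define $z^e$ by $(z^e)_{\pi_e(i)}=z_i$.

A \emph{test} is a distribution on pairs consisting of a payoff function and an $r$-tuple of clouds. It generates a constraint by drawing a uniformly random tuple of distinct variables from these clouds.

\head{The weight test.} Pick a random hub $h$, a configuration $(P,\tau)\sim\theta$, a sample $X\sim(\tau^\xi)^R$, and independent random edges $e_1,\dots,e_r$ at $h$. Apply $P$ to the clouds $(u_{e_j},\tau_j,(X^j)^{e_j})$. This test is color $0$.

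\head{The fairness tests.} A \emph{$\mu$-probe} at $h$ is a sequence of $m$ pairs $(e_l,S_l)$, where $e_l$ is an edge at $h$ and $\mu^R(S_l)\ge\delta$, such that the sets $\pi_{e_l}^{-1}(J(\mu,S_l))$ are pairwise disjoint. Pairs with empty $J$ may be repeated. To \emph{read} $z$ through the probe, pick $l$ uniformly, draw $Y\in S_l$ from the coupling for $(\mu,S_l)$ conditioned on $X=z^{e_l}$, and return the cloud $(u_{e_l},\mu,Y)$.

A fairness test for $(P,\tau)\in\cT$ at $h$ is specified by a $\tau_j$-probe at $h$ for each $j$. It draws $X\sim\tau^R$, reads each $X^j$ through the $j$th probe, and applies $P$. The number of fairness tests at a hub is bounded by a constant $C_0$.

\head{The colors.} Identify $H$ with the cyclic group of order $|H|$. Put $L=\lceil2\ln(3|H|)/(\eps_1\beta)^2\rceil$ and draw independent uniform shifts $s_1,\dots,s_L\in H$. The \emph{block} of $h$ is $(h+s_1,\dots,h+s_L)$. Consider every choice of
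\begin{enumerate}[label=$\triangleright$]
\item a hub $h$ and a configuration $(P,\tau)\in\cT$,
\item a set $I\subseteq[L]$ with $|I|\ge\beta L$, and
\item a fairness test for $(P,\tau)$ at $h+s_l$ for each $l\in I$.
\end{enumerate}
For each choice create a color, tagged $(P,\tau)$, that runs one of these $|I|$ tests uniformly at random. There are at most $|H||\cT|(1+C_0)^L=|H|^{O_\eps(1)}$ such colors.

\head{From distributions to lists.} Replace the constantly many real probabilities defining the tests by rational ones, changing each test by at most $\eps_1$. In each color, a given variable appears with probability at most $r/N$. Let $n_0$ be $N$ times the number of possible constraints, and round all probabilities to multiples of $1/n_0$. This changes each color by at most $1/N$ and proves (a).

Drawing variables independently instead of distinctly changes a test by at most $r^2/N$. We take $N\ge1/\eps_1$, so all these errors are $O(\eps_1)$, and we work with the ideal tests and independent draws.

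\subsection{Completeness}

Take the labeling of Fact~\ref{ug}, and call a hub \emph{good} if all its edges are satisfied. Give every variable in the cloud $(u,\mu,z)$ the letter $z_i$, where $i$ is the label of $u$. In case (d) the letter frequencies are exactly $\mu$. The weight test has value within $r\xi+\zeta$ of $\lp(\theta)$.

Consider a fairness test at a good hub with label $i$. In each probe, $i$ lies in at most one of the $m$ sets $\pi_{e_l}^{-1}(J(\tau_j,S_l))$. So the $j$th letter read equals $X^j_i$, except with probability at most $\eps_1+1/m$. Since $(X^1_i,\dots,X^r_i)\sim\tau$, the test has value $\lp(P,\tau)\pm O(\eps_1)$.

The positions of a fixed block are independent uniform hubs. By Hoeffding's inequality, more than $\eps_1\beta L$ of them fail to be good with probability at most $\exp(-(\eps_1\beta)^2L/2)\le1/(3|H|)$. So with probability at least $2/3$ this happens in no block. Then in every color all but an $\eps_1$ fraction of the tests are at good hubs. This proves (b).

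\subsection{Soundness}

Suppose that the formula is unsatisfiable, and fix any shifts and any assignment $x$. Let $g_{u,\mu}(z)\in\Delta$ be the distribution of letters in the cloud $(u,\mu,z)$. Round it to a nearest point of $\cN$, and let $S(u,\mu,q)$ be the set of $z$ for which the result is $q$.

Call $q$ \emph{heavy} in $(u,\mu)$ if $\mu^R(S(u,\mu,q))\ge\delta$. Let $Q^h_\mu$ be the set of $q\in\cN$ that are heavy in $(u_e,\mu)$ for at least a $\delta$ fraction of the edges $e$ at $h$. For a random edge at $h$ and $z\sim\mu^R$, each $q\notin Q^h_\mu$ is the rounded value with probability at most $2\delta$. Hence
\begin{equation}\label{mass}
\Pr\big[\text{the rounded value of }g_{u_e,\mu}(z)\text{ is not in }Q^h_\mu\big]\le2\eps_1 .
\end{equation}
In particular $Q^h_\mu\ne\emptyset$. Define $F_{h,\mu}=T_\xi g_{h,\mu}$, where $g_{h,\mu}(z)=\E_e\,g_{u_e,\mu}(z^e)$ and $e$ is a random edge at $h$.

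Call $h$ \emph{regular} if the following hold for every $\mu\in M$.
\begin{enumerate}[label=(R\arabic*)]
\item For each $q\in Q^h_\mu$ there is a $\mu$-probe at $h$ all of whose pairs have the form $(e,S(u_e,\mu,q))$.
\item All influences on all components of $F_{h,\mu}$ are at most $\kappa$.
\end{enumerate}

\begin{lemma}\label{regular}
If $\zeta$ is small enough, at most an $\eps_1$ fraction of the hubs are irregular.
\end{lemma}

\begin{proof}
Give each $u$ a list $\Lambda(u)$ of labels. It contains $J(\mu,S(u,\mu,q))$ for all $\mu$ and all heavy $q$. It also contains every coordinate with influence at least $\kappa/2$ on a component of some $T_\xi g_{u,\mu}$. Its size is at most
\[
\Lambda_0=|M|\big(|\cN|\ell+2|D|/(\xi\kappa)\big).
\]

Suppose that (R1) fails for $\mu$ and $q$. For the edges $e$ at $h$ with $q$ heavy in $(u_e,\mu)$, put $J_e=\pi_e^{-1}(J(\mu,S(u_e,\mu,q)))$. No $J_e$ is empty, since otherwise repeating its pair would give a probe. A maximal pairwise disjoint family of these sets has fewer than $m$ members. Its union has at most $m\ell$ labels and meets every $J_e$. So some label $i$ has $\pi_e(i)\in\Lambda(u_e)$ for at least a $\delta/(m\ell)$ fraction of the edges at $h$.

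Suppose that (R2) fails at coordinate $i$. Influences are convex and at most $1$, so $\pi_e(i)\in\Lambda(u_e)$ for at least a $\kappa/2$ fraction of the edges at $h$.

Give each irregular hub its label $i$, and each $u$ a random label from $\Lambda(u)$ (any label if the list is empty). At every irregular hub this satisfies an expected fraction of at least $\min\{\delta/(m\ell),\kappa/2\}/\Lambda_0$ of the edges. It suffices to take $\zeta$ below $\eps_1$ times this number.
\end{proof}

\head{Proof of (c)(i).} A \emph{pattern} is a configuration $(P,\tau)\in\cT$ together with $q_1,\dots,q_r\in\cN$. It is \emph{present} at $h$ if $h$ is regular and $q_j\in Q^h_{\tau_j}$ for all $j$. It is \emph{frequent} if it is present at a $\beta$ fraction of the hubs or more. Let $H'$ be the set of regular hubs at which only frequent patterns are present. There are at most $|\cT||\cN|^r$ patterns, so $|H'|\ge(1-2\eps_1)|H|$. The random family in (c) will be that of a uniformly random $h\in H'$, with $Q_\mu=Q^h_\mu$.

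Take a frequent pattern. Each hub occurs exactly $L$ times in the blocks, so some block has a set $I$ of at least $\beta L$ positions at which the pattern is present. At each of them choose the probes given by (R1) for $q_1,\dots,q_r$. These choices define one of our colors. In all its tests, the $j$th cloud has a letter distribution within $\eps_1$ of $q_j$. So its value is $\widetilde P(q_1,\dots,q_r)\pm O(\eps_1)$.

\head{Proof of (c)(ii) and (d).} In the weight test, the edges and the noise are independent for different $j$. By multilinearity,
\[
\wt(x)=\E_h\,\E_{(P,\tau)\sim\theta}\,\E_{X\sim\tau^R}\,\widetilde P\big(F_{h,\tau_1}(X^1),\dots,F_{h,\tau_r}(X^r)\big)\pm O(\eps_1).
\]
Restricting $h$ to $H'$ costs another $O(\eps_1)$.

Let $\Pi_{h,\mu}$ be the Euclidean projection of $\R^D$ onto $\conv\,Q^h_\mu$. Distance to a convex set is a convex function, and $F_{h,\mu}$ is an average of values of the $g_{u_e,\mu}$. By~\eqref{mass}, the expected distance from $F_{h,\mu}$ to $\conv\,Q^h_\mu$ is therefore $O(\eps_1)$. So we may replace each $F_{h,\tau_j}$ by $\Pi_{h,\tau_j}F_{h,\tau_j}$, at a cost of $O(\eps_1)$.

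The function $\Psi(y_1,\dots,y_r)=\widetilde P(\Pi_{h,\tau_1}y_1,\dots,\Pi_{h,\tau_r}y_r)$ is $O(1)$-Lipschitz. By (R2) and Fact~\ref{inv}, we may now replace $X$ by $G$. This proves (c)(ii) with $\psi_\mu=\Pi_{h,\mu}\circ F_{h,\mu}$.

In case (d), the cloud sizes make the letter frequencies of $x$ equal to $\E_h\E_{z\sim\mu^R}F_{h,\mu}(z)$. The same two replacements, with $\Psi$ a component of $\Pi_{h,\mu}$, prove (d). This completes the proof of Proposition~\ref{red}. \qed

\subsection{Proof of Theorem~\ref{hard}}

Choose $\theta$ with $\lp(\theta)\ge\omega$ on which every $\cK^\eps$-safe scheme has value at most $s_{\cK^\eps}(\omega)+\eps/2$. Put $\eps'=\eps/(r+3)$. Let $M$ be a finite $\eps'$-dense set containing the marginals of $\theta$, and let $\cT$ be an $\eps'$-net over $M$. Apply Proposition~\ref{red} with error $\eps'$ and $N\ge(r+1)\ln(2\chi)/\eta$. Let $I_c$ be a rational interval that contains $[t_c-\eps',t_c+\eps']$ and lies in $[t_c-2\eps',t_c+2\eps']$. Part (a) follows.

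For (b), let $x$ be $\cK$-fair, and take any outcome of the family in Proposition~\ref{red}(c). By (i),
\[
\big(\lp(P,\tau),\widetilde P(q_1,\dots,q_r)\big)\in\cK^{2\eps'}\qquad\text{for all }(P,\tau)\in\cT\text{ and }q_j\in Q_{\tau_j}.
\]
By multilinearity and convexity, this remains true for $q_j\in\conv\,Q_{\tau_j}$.

Extend $\psi$ to all $\mu\in\Delta$ by using the map of a nearest point of $M$. Every configuration is within $(r+1)\eps'$ of a member of $\cT$ whose marginals are these nearest points. So the extended scheme is $\cK^{(r+3)\eps'}$-safe, that is, $\cK^\eps$-safe. By (ii), $\wt(x)\le s_{\cK^\eps}(\omega)+\eps/2+\eps'$. If no safe scheme exists, the argument shows that no such $x$ exists. \qed

\section{Explicit trade-offs for two special cases}\label{s-special}

\subsection{Fair Max-Cut}

For $0\le\gamma\le1/2$ put
\begin{equation}\label{cut}
\alpha(\gamma)=\min_{1/2\le\omega\le1}\ \frac{\gamma+(1-2\gamma)\arccos(1-2\omega)/\pi}{\omega}.
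\end{equation}
This decreases from the Goemans--Williamson constant $\alpha(0)=0.878\ldots$ to $\alpha(1/2)=1/2$.

\begin{theorem}\label{maxcut}
Let $\gamma\in[0,1/2]$ be rational and let $\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item On sufficiently light instances, one can find in randomized polynomial time a cut that contains a $\gamma-\eps$ fraction of each color and has weight at least $(\alpha(\gamma)-\eps)\opt$.
\item Assume the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For no $\eta>0$ can a randomized polynomial-time algorithm guarantee, on $\eta$-light instances, both $\val_c\ge(\gamma+\eps)\min I_c$ for all $c$ and weight at least $(\alpha(\gamma)+\eps)\opt$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply hyperplane rounding to the Goemans--Williamson relaxation, and flip each node independently with probability $(1-\sqrt{1-2\gamma})/2$. Given the hyperplane, every edge is cut with probability $\gamma$ or $1-\gamma$. McDiarmid's inequality handles the colors as in Section~\ref{s-alg}.

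An edge of $\mathsf{SDP}$ value $\omega$ is cut with probability equal to the numerator in~\eqref{cut}. This is at least $\alpha(\gamma)\omega$: by definition if $\omega\ge1/2$, and because the numerator is at least $\omega$ otherwise. Repeated trials finish the proof, as the $\mathsf{SDP}$ optimum is at least $1/2$.

(b) Let $\cK=\{t'\ge(\gamma+\eps)t\}$, and let $\eps'$ be small. Take a $\cK^{\eps'}$-safe scheme, and let $\phi(z)\in[-1,1]$ be the mean of $\psi_\mu(z)$ for the uniform $\mu$. Apply~\eqref{safe} to the uniform distribution on the two cutting assignments, with $z_1=z_2=z$. This gives $(1-\phi(z)^2)/2\ge\gamma$, so $\phi^2\le1-2\gamma$.

Let $\omega$ attain the minimum in~\eqref{cut}, and let $\tau$ have uniform marginals and cut with probability $\omega$. Its Gaussians have correlation $1-2\omega\le0$. Borell's theorem~\cite{Bor}, in the form used in~\cite{KKMO}, states that $\E\,g(G^1)g(G^2)\ge1-\frac2\pi\arccos(1-2\omega)$ for all $g$ with $|g|\le1$. By scaling, the value $\frac12-\frac12\E\,\phi(G^1)\phi(G^2)$ is at most $\alpha(\gamma)\omega$. Thus $s_{\cK^{\eps'}}(\omega)\le\alpha(\gamma)\omega$, and Theorem~\ref{hard} applies.
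\end{proof}

\subsection{\fmc: a loss of $\delta$ in fairness buys only $\delta^2$ in coverage}

\begin{theorem}\label{cover}
\begin{enumerate}[label=(\alph*)]
\item Assume the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $f\ge2$, $y\in(0,1/f]$, $\eps>0$ and $C$. There is no $(\gamma+\eps,\alpha+\eps)$-algorithm for unweighted \fmc{} of frequency $f$, where
\[
\gamma=1-(1-y)^f,\qquad\alpha=1-(f-1)\,y\,(1-y)^{f-1},
\]
even on instances with $T\ge Ca\ln(2\chi)$.
\item For $f=2$ and small $\delta>0$ there is a $\big(3/4-\delta,\ 3/4+(1-o(1))\delta^2\big)$-algorithm for unweighted instances with $T\ge C(\delta)\,a\ln(2\chi)$. The $o(1)$ term tends to $0$ with $\delta$.
\end{enumerate}
\end{theorem}

At $y=1/f$ both $\gamma$ and $\alpha$ equal $\varrho(f)$. There the derivative of $\alpha$ vanishes and that of $\gamma$ does not, which gives the last row of Table~\ref{tab}. For $f=2$, taking $y=1/2-\delta$ excludes $(3/4-\delta,\,3/4+\delta^2+\eps)$. So (b) is tight to leading order.

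\head{Proof of (a).} Let $D=\{0,1\}$ and let $P$ be the OR of $f$ bits. Let $\tau$ be uniform on the strings with exactly one $1$. Apply Proposition~\ref{red} with a small error $\zeta$, with $M=\{\tau_1\}$, and with $\cT$ and $\theta$ consisting of $(P,\tau)$ alone. All $t_c$ equal $1$.

Turn the $m_0$ variables into sets and the constraints into elements. Add new colors that are copies of color $0$, until these form a $1-\zeta$ fraction of all colors. Let $\chi$ be the new number of colors. Take $N$ polynomially large, exceeding the formula size and a large multiple of $\chi^3$.

We pad the instance to obtain exactly equal counts. Choose positive integers $b_1,\dots,b_{n_1}\le n_0/\sqrt N$ with sum $\lceil\zeta n_0\rceil$ such that every smaller non-negative integer is a subset sum. Doubling until the cap is reached achieves this with $n_1=O(\sqrt N)$. For each color and each $i$, add two sets consisting of $1$ and of $1+b_i$ new elements of that color. Put
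\[
k=m_0/f+n_1\chi,\qquad T=n_0+n_1 .
\]
By the choice of $N$, we have $n_1\chi\le\zeta m_0$, and each color gains at most $2\zeta n_0$ elements. Also $a=O(f\chi n_0/N+n_0/\sqrt N)$, so $T\ge Ca\ln(2\chi)$.

If the formula is satisfiable, then with probability at least $2/3$ some $m_0/f$ original sets cover between $(1-\zeta)n_0$ and $n_0$ elements of each color. Selecting one suitable set from each added pair brings every count to exactly $T$.

Suppose that the formula is unsatisfiable and that $k$ sets cover at least $(\gamma+\eps)T$ elements of each color. The original sets among them form an assignment of density at most $1/f+\zeta$, with $\val_c\ge\gamma+\eps-2\zeta$ for all $c$. Identify $\Delta$ with $[0,1]$. By Proposition~\ref{red}(c)(i) with $q_1=\dots=q_f=q$, every $q\in Q_{\tau_1}$ satisfies $1-(1-q)^f\ge\gamma$. Hence the schemes take values in $[y,1]$. For $q_1,\dots,q_f\in[y,1]$,
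\[
1-\prod_j(1-q_j)\le1-(1-y)^f+(1-y)^{f-1}\sum_j(q_j-y).
\]
By part (d) of the proposition, the schemes have mean at most $1/f+2\zeta$. Taking expectations and using (c)(ii),
\[
\val_0\le1-(1-y)^f+(1-y)^{f-1}(1-fy)+O(f\zeta)=\alpha+O(f\zeta).
\]
So the total coverage is at most $(\alpha+O(f\zeta))\chi T$, which is less than $(\alpha+\eps)\chi T$ for small $\zeta$. \qed

\head{Proof of (b).} We perturb the fractional solution by a small amount $\delta_1$ in directions supplied by an $\mathsf{SDP}$. To respect the budget we use the conditioning method of~\cite{BRS,RT}, and we finish with swap rounding.

\begin{fact}[\cite{CVZ}]\label{swap}
Given a vector $p$ with entries in $[0,1]$ and sum $k$, one can sample in polynomial time a set $S$ of exactly $k$ indices with the following property. Let $g$ be a non-negative monotone submodular function with marginal values at most $a$, and let $g(p)$ be its expectation under independent rounding. Then $\Pr[g(S)\le(1-\eps)g(p)]\le\exp(-\eps^2g(p)/(8a))$.
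\end{fact}

\emph{Step 1: removing global correlation.} Put $\zeta=\delta_1^{32}$. Solve $O(1/\zeta)$ levels of the Lasserre hierarchy for the set indicators $x_v$, with the constraints that $\sum_vx_v=k$ and that each color is covered at least $T$ times. After conditioning on up to $1/\zeta+1$ variables, these constraints still hold in expectation and the covariance matrix is positive semidefinite.

Let $y_v$ be the current marginals and let $B=\{v:1/4\le y_v\le3/4\}$, so that $|B|\le4k$. Suppose that some $v\in B$ has $\sum_u\cov(x_u,x_v)^2\ge\zeta k$. Conditioning on $x_v$ decreases $\sum_uy_u(1-y_u)$ in expectation by $\sum_u\cov(x_u,x_v)^2/(y_v(1-y_v))\ge\zeta k$. Choose a value of $x_v$ that achieves this decrease. The potential starts at most $k$, so after at most $1/\zeta$ steps no such $v$ remains. By Cauchy--Schwarz, we then have $\sum_{u,v\in B}|\cov(x_u,x_v)|\le8\sqrt\zeta\,k^2$.

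\emph{Step 2: the perturbation.} Draw centered Gaussians with this covariance. Let $\sigma_v$ be the sign of the $v$th one if $v\in B$, and $0$ otherwise. Put $p_v=y_v+\delta_1\sigma_v$. For $u,v\in B$ with correlation $\rho$, we have $\E\,\sigma_u\sigma_v=\frac2\pi\arcsin\rho$. Hence $\E(\sum_v\sigma_v)^2=O(\sqrt\zeta\,k^2)$, and $\sum_vp_v\le(1+\delta_1^4)k$ except with probability $O(\delta_1^8)$.

\emph{Step 3: a single element.} Let the two sets of an element have marginals $y,y'$, with $y'=0$ if it lies in only one set. Let $t>0$ be its coverage probability in the relaxation. Then $\max\{y,y'\}\le t\le\min\{1,y+y'\}$. The ratio $(y+y'-yy')/t$ is at least $3/4$, with equality only at $(y,y',t)=(1/2,1/2,1)$. It is at least $7/8$ when $t\le1/4$. Fix a small $\nu>0$.
\begin{enumerate}[label=$\triangleright$,leftmargin=*]
\item Outside the $\nu$-neighborhood of this point, the ratio is at least $3/4+\kappa(\nu)$ for some $\kappa(\nu)>0$, by compactness. The perturbation changes the coverage probability by at most $2\delta_1$, and only if $t\ge1/4$. So for small $\delta_1$ the ratio exceeds $3/4+\delta_1^2$ in every outcome.
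\item Inside the neighborhood, every outcome has ratio at least $3/4-(1+O(\nu))\delta_1-O(\delta_1^2)$. The expected coverage probability is $y+y'-yy'-\delta_1^2\cdot\frac2\pi\arcsin\rho$, and $\rho\to-1$ as $\nu\to0$. So the expected ratio is at least $3/4+(1-o_\nu(1))\delta_1^2$.
\end{enumerate}

\emph{Step 4: rounding.} Let $\nu$ tend to $0$ slowly with $\delta_1$. Let $W\ge\chi T$ be the sum of the values $t$. In every outcome, independent rounding of $p$ covers in expectation at least $(3/4-(1+o(1))\delta_1)T$ elements of each color. Its expected total coverage is at most $4W$ in every outcome, since $p\le2y$, and has mean at least $(3/4+(1-o(1))\delta_1^2)W$. So with probability $\Omega(\delta_1^3)$ this total is at least its mean minus $\delta_1^3W$, and also $\sum_vp_v\le(1+\delta_1^4)k$. Repeat Step 2 until both hold.

Scale $p$ down, or raise some entries, so that its sum is $k$. By concavity along rays, each color loses a factor of at most $1+\delta_1^4$. Apply Fact~\ref{swap} with $\eps=\delta_1^3$ to each color. If $C(\delta)$ is large, then with probability at least $0.9$ no color loses more than a $\delta_1^3$ fraction, and hence neither does the total. Taking $\delta_1=(1-o(1))\delta$ finishes the proof. \qed

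\section{Conclusion and open problems}

Under the stated hypotheses, the conflict between total value and fairness to many colors has one answer for all CSPs on light instances, namely the curve~\eqref{curve}. The following questions remain open.

\begin{description}[leftmargin=0.15in]
\item[Exact budgets:] Theorems~\ref{alg} and~\ref{hard} do not include a global cardinality constraint. For \fmc{} we have matching bounds only for $f=2$, to leading order in $\delta$, and for lower bounds on the color counts. The obstacle is that different hubs may spend different budgets, which an algorithm cannot obviously imitate.
\item[Few colors:] Our reduction uses polynomially many colors. For constant $\chi$ better guarantees exist~\cite{BKKST}, and the optimal trade-off is unknown.
\item[Exact promises:] The intervals $I_c$ in Theorem~\ref{hard} have small positive length. When they are single points, algebraic methods can help, and we have no general classification.
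\end{description}

\end{document}
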